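\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fail}{\mathrm{Fail}}

\title{Differentially Private Language Generation in the Limit\\ Beyond Countable Collections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehrotra, Velegkas, Yu, and Zhou showed that every countable collection of languages can be generated in the limit with $\eps$-differential privacy under continual release. They left open the case of uncountable collections and the power of weaker privacy notions. For generators that output infinite sets, we characterize the privately generatable collections, with no restriction on cardinality. They are exactly those with a generator, not necessarily private, that tolerates omissions and finite noise and reveals a bounded amount of information about each initial segment of its input. The class is the same for pure, concentrated, and R\'enyi privacy. It also stays the same when the $t$-th example has its own budget $\eps_t$, if and only if $\sum_t\eps_t=\infty$.

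For countable unions of brackets $\{K:C\subseteq K\subseteq D\}$, which include all countable collections, we reduce the characterization to an intersection condition and attain it with local privacy. Finally, we show that privacy has a qualitative cost beyond countable collections. The rays of the rational line can be generated from two examples, yet no private generator succeeds on them in the limit, even if it outputs just one string per round.
\end{abstract}

\section{Introduction}

A generative model keeps producing text long after it has read a training record, so a privacy guarantee for that record must cover arbitrarily many outputs. Differential privacy (DP)~\cite{DMNS06} under \emph{continual release}~\cite{DNPR10,CSS11} gives such a guarantee: replacing one input may change the law of the whole output sequence only by a factor $e^\eps$.

We consider this requirement in the model of \emph{language generation in the limit} of Kleinberg and Mullainathan~\cite{KM24}. An adversary picks an infinite language $K$ from a known collection $\cL$ and lists its strings one by one. After each string, an \emph{element-based} generator outputs a string and a \emph{set-based} generator outputs an infinite set. From some round on, the former must output unseen members of $K$, and the latter must output subsets of $K$. A set-based generator yields an element-based one at no cost in privacy.

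Mehrotra, Velegkas, Yu, and Zhou~\cite[Theorem~1.1]{MVYZ26} proved that every countable collection has an $\eps$-DP generator. Their algorithm privately computes an infinite subset of the target and samples from it. Without privacy, many uncountable collections are generatable too~\cite{LRT25,LHJG26b}. Uncountable collections, and relaxations such as concentrated and R\'enyi DP~\cite{BS16,Mir17}, are two of the directions left open in~\cite{MVYZ26}. This leads to the following question.

\begin{mdframed}
\textbf{Q:} \emph{What replaces countability as the condition for private generation in the limit, and does it depend on the privacy notion?}
\end{mdframed}

\subsection{Our Contributions}

The answer involves two properties, defined formally in Section~\ref{sec:model}. A generator is \emph{robust} if it succeeds even when the adversary lists only an infinite subset of $K$, preceded by finitely many arbitrary strings. It has \emph{finite leakage} if, for each $j$, its transcript reveals a bounded amount of information about the first $j$ examples. For a deterministic generator, this means that changing the first $j$ examples can produce at most $M_j$ different transcripts, for some finite $M_j$. The numbers $M_j$ may grow arbitrarily fast, and such a generator need not be private at all.

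We also call a generator \emph{weakly private} if for every $\delta>0$ it is $(\eps,\delta)$-DP for some finite $\eps$. Pure, concentrated, and R\'enyi DP each imply weak privacy.

\begin{theorem}[Characterization of Private Generation]\label{thm:main}
For any collection $\cL$, countable or not, the following are equivalent for set-based generation in the limit under continual release.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cL$ has an $\eps$-DP generator for some $\eps>0$.
\item $\cL$ has a robust generator with finite leakage.
\item For every sequence $\eps_t\ge0$ with $\sum_t\eps_t=\infty$, $\cL$ has a robust generator that is $\eps_t$-DP in the $t$-th example, for all $t$.
\item $\cL$ has a weakly private generator.
\end{enumerate}
If instead $\sum_t\eps_t<\infty$, then a generator with budgets $(\eps_t)$ exists only when $\cL$ has a generator that ignores its input.
\end{theorem}

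Thus, the relaxations proposed in~\cite{MVYZ26} add no collections. The next result turns the characterization into an explicit test for a broad family. For $C\subseteq D$ with $D$ infinite, the \emph{bracket} $[C,D]$ is the collection of all languages $K$ with $C\subseteq K\subseteq D$. It is uncountable whenever $D\setminus C$ is infinite.

\begin{theorem}[Private Generation from Brackets]\label{thm:brackets}
The collection $\cL=\bigcup_{i\ge1}[C_i,D_i]$ has a weakly private generator, element-based or set-based, if and only if
\begin{equation}\label{eq:bracket}
\Big|\bigcap_{i\in F}D_i\Big|=\infty\ \Longrightarrow\ \Big|\bigcap_{i\in F}C_i\Big|=\infty
\qquad\text{for every nonempty finite }F\subseteq\N .
\end{equation}
In that case, for every $\eps>0$, it has a set-based generator that is $\eps$-locally private and non-uniform.
\end{theorem}

Taking $C_i=D_i=L_i$ makes \eqref{eq:bracket} trivial and recovers the theorem of~\cite{MVYZ26}. Even for countable collections, we gain two things. First, no trusted curator is needed. Second, with a curator, budgets as small as $\eps_t=\eps/t$ suffice, while summable budgets fail already for two disjoint languages.

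\paragraph{The cost of privacy.} Call a collection \emph{centered} if any finitely many of its languages have an infinite intersection. On such collections, examples are of no use to a private generator.

\begin{theorem}[Private Generation Barrier]\label{thm:centered}
If $\cL$ has a weakly private generator, element-based or set-based, then every centered subcollection of $\cL$ has a set-based generator that ignores its input.
\end{theorem}

Private generation in the limit is also incomparable with the uniform and non-uniform notions of non-private generation~\cite{LRT25}.

\begin{theorem}[Separations]\label{thm:separations}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The collection of rays $\Q\cap(-\infty,a)$ and $\Q\cap(a,\infty)$, for $a\in\mathbb{R}$, is robustly generatable and is generatable from two examples. It has a $(0,\delta)$-DP generator for each $\delta>0$. However, it has no weakly private generator, even an element-based one.
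\item Some collection has an $\eps$-DP set-based generator for every $\eps>0$, but no non-uniform generator, even without privacy.
\end{enumerate}
\end{theorem}

Part (i) shows that finite leakage cannot be dropped from (b), and that (d) cannot be relaxed to one fixed $\delta>0$. Robustness cannot be dropped from (b) either (Remark~\ref{rem:robust}).

\begin{remark}[Element-Based Generation]
Conditions (a)--(d) always suffice for private element-based generation. They are also necessary for countable unions of brackets, for centered collections, and for every collection with a robust set-based generator, private or not (Proposition~\ref{prop:element}). The last case includes all collections that are non-uniformly generatable in the sense of~\cite{LRT25}. We do not prove necessity for element-based generation outside these cases.
\end{remark}

\subsection{Related Works}

\paragraph{Private language generation.} The closest work is~\cite{MVYZ26}. Our Lemma~\ref{lem:edits} extends the sparse replacement argument behind its identification lower bound. Li, Han, Jiang, and Gao~\cite{LHJG26a} study the cost of privacy for i.i.d.\ examples. Wang and Ye~\cite{WY26} characterize \emph{uniform} set-based generation under approximate DP, for arbitrary collections, by the closure dimension and a nested branching dimension. Their condition fails for some countable collections, so it does not govern generation in the limit. We know of no earlier separation between private and non-private generation in the limit.

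\paragraph{Language generation in the limit.} Li, Han, Jiang, and Gao~\cite{LHJG26b} characterize deterministic non-private generation by finite witnesses. They observe that no dimension whose infinitude is witnessed by a countable subcollection can characterize it, and the same holds under privacy. Noise and omissions are studied in~\cite{RR25,BPZ25,MVYZ25}. Our generator for brackets adapts the memoryless rule of Kleinberg, Mehrotra, Saberi, and Velegkas~\cite{KMSV26}.

\paragraph{Privacy and information.} Finite leakage is a bound on maximal leakage~\cite{IWK20}. Equivalences between privacy and other stability notions are known for batch problems with i.i.d.\ data~\cite{BGH23,MSS23}. Here the stream is infinite and adversarial, and success must have probability one. We use a sequential form of Shtarkov's normalized maximum likelihood~\cite{Sht87,RR08}, stopping rules in the spirit of privacy filters~\cite{RRUV16}, and amplification by subsampling~\cite{KLNRS11}, with unequal sampling rates as in~\cite{JYC15}.

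\section{Technical Overview}

\subsection{Characterization of Private Generation (Theorem~\ref{thm:main})}

\paragraph{Necessity.} Pure DP bounds leakage by group privacy, so the issue is robustness. Suppose a private generator fails with positive probability on a partial listing of $K$. Completing the listing takes infinitely many edits, and a loss of $e^\eps$ per edit would leave nothing. Instead, we approximate the failure event by events $F_1,F_2,\dots$ with finite horizons and apply privacy to the differences $F_k\setminus F_{k+1}$. These can be made as unlikely as we like, so sufficiently sparse edits preserve failure.

\paragraph{Sufficiency.} It is enough to build a robust generator whose privacy loss in each position is finite, since subsampling can then shrink these losses. One might try to stop a given generator once it has revealed too much. However, the time of stopping can itself reveal an example.

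\paragraph{Our approach.} We construct a \emph{ladder} of generators $G^0,G^1,\dots$, where $G^j$ ignores the first $j$ examples. Alarm $j$ rings just \emph{before} the likelihood ratio of $G^j$ to $G^{j+1}$ can become too large. The algorithm starts on a secret random rung and always moves above every alarm that has rung. Runs started on adjacent rungs then have a bounded likelihood ratio forever, because they use the same transition rule once the lower one has moved. Alarms on high rungs are so unlikely that the algorithm almost surely stops climbing. Finite leakage and weak privacy each supply a ladder.

\subsection{Lower Bounds (Theorems~\ref{thm:brackets}, \ref{thm:centered}, and~\ref{thm:separations})}

In a fixed round, a private element-based generator puts almost all of its mass on one finite set, whatever the input. We can therefore send its examples to infinity along an ultrafilter $p$ and obtain a limiting law on transcripts. This single law is correct for every language of $\cL$ that belongs to $p$. All three lower bounds follow by choosing $p$ suitably.

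\section{Model and Preliminaries}\label{sec:model}

\paragraph{Notation.} The universe $\cX$ is countably infinite, a language is an infinite subset of $\cX$, and a collection is any nonempty set of languages. A stream is any $x\in\cX^{\N}$. We write $[n]=\{1,\dots,n\}$, and $x\sim_jx'$ if $x_t=x'_t$ for all $t>j$. For measures, $\mu\le M\nu$ means that the inequality holds on every event. Our results are information-theoretic, and we make no computability claims.

\subsection{Language Generation in the Limit}

The output space $\cY$ is $\cX$ for element-based generators. For set-based generators, it is the space of infinite subsets of $\cX$, with the Borel structure inherited from $\{0,1\}^\cX$. A generator $G$ draws its $n$-th output $u_n$ from a probability kernel $G_n(\cdot\mid x_{1:n},u_{1:n-1})$. An online algorithm with hidden random state takes this form after conditioning on its past outputs. We write $G_x$ for the law of the transcript $(u_1,u_2,\dots)$ on the stream $x$. An event has \emph{horizon} $n$ if it is determined by $u_{1:n}$. Its probability then depends only on $x_{1:n}$.

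An \emph{enumeration} of $K$ lists each of its strings exactly once (see Remark~\ref{rem:repeats}). A \emph{$K$-stream} is a stream that, after a finite prefix is deleted, consists of distinct strings of $K$. As in~\cite{MVYZ26}, the stream is fixed in advance.

\begin{definition}[Generation in the Limit]
An element-based output is correct for $K$ if $u_n\in K\setminus\{x_1,\dots,x_n\}$, and a set-based output is correct if $u_n\subseteq K$. We call $G$ a generator for $\cL$ if, for each $K\in\cL$ and each enumeration of $K$, almost surely all but finitely many outputs are correct. It is \emph{robust} if this holds on every $K$-stream. It is \emph{non-uniform} if for each $K\in\cL$ and $\beta>0$ there is $n^\star$ such that, on every enumeration of $K$, all outputs after round $n^\star$ are correct with probability at least $1-\beta$.
\end{definition}

Set-based outputs can be made novel without looking at the data, as in~\cite[Lemma~4.1]{MVYZ26}. Keep each string of $u_n$ independently with probability $2^{-n}$. The result is almost surely infinite, and it meets $\{x_1,\dots,x_n\}$ with probability at most $n2^{-n}$. By the Borel--Cantelli lemma, it eventually consists of unseen strings. Outputting its first string, in a fixed ordering of $\cX$, gives an element-based generator with the same privacy guarantee.

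\subsection{Differential Privacy and Continual Release}

\begin{definition}[Continual Release]
A generator $G$ has \emph{budgets} $(\eps_t)$ if $G_x\le e^{\eps_t}G_{x'}$ whenever $x,x'$ differ only in position $t$. It is \emph{$\eps$-DP} if it has budgets $\eps_t=\eps$. It is \emph{$(\eps,\delta)$-DP} if $G_x(E)\le e^\eps G_{x'}(E)+\delta$ for all events $E$ and all $x,x'$ that differ in one position. It is \emph{weakly private} if for every $\delta>0$ this holds with some finite $\eps\ge0$. It is \emph{$\eps$-locally private} if it accesses each example only through one $\eps$-DP randomization of that example.
\end{definition}

Pure, concentrated, and R\'enyi DP all give a uniform bound $\mathrm{KL}(G_x\|G_{x'})\le\kappa$ on neighboring streams. By data processing, $G_x(E)\log(1/G_{x'}(E))\le\kappa+\log2$. This gives weak privacy with $\eps=(\kappa+\log 2)/\delta$.

\begin{definition}[Finite Leakage]\label{def:leakage}
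A generator $G$ has finite leakage if for every $j\ge0$ there is $M_j<\infty$ such that $\sum_{i=1}^mG_{x^i}(E_i)\le M_j$ for all $m$, all streams $x^1\sim_j\cdots\sim_jx^m$, and all pairwise disjoint events $E_1,\dots,E_m$.
\end{definition}

In words, an observer who knows the later examples, and has $m$ equally likely candidates for the first $j$, guesses correctly with probability at most $M_j/m$. We use two standard facts.

\begin{fact}[Extension]\label{fact:ext}
Let $\mu,\nu$ be finite measures on transcripts. If $\mu(E)\le M\nu(E)+\delta$ for all events of finite horizon, then the same holds for all events.
\end{fact}

\begin{fact}[Group Privacy]\label{fact:group}
Let $G$ be weakly private. For all $k\ge0$ and $\gamma>0$ there is $\eta(k,\gamma)\in(0,1]$ such that $G_{x'}(E)\le\eta(k,\gamma)$ implies $G_x(E)\le\gamma$ whenever $x,x'$ differ in at most $k$ positions. If $E$ has horizon $n$, only differences among the first $n$ positions count.
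\end{fact}

The first holds because every event can be approximated in $\mu+\nu$ by events of finite horizon. For the second, take $\delta=\gamma/2$ when $k=1$, and iterate.

\section{Proof of Theorem~\ref{thm:main}}

We first show that privacy forces robustness. We then introduce ladders, construct them from (b) and from (d), and finish by subsampling.

\subsection{Privacy Implies Robustness}

\begin{lemma}[Sparse Edits]\label{lem:edits}
Let $G$ be weakly private, let $W\subseteq\cY$ be Borel, and let $E$ be the event that $u_n\in W$ infinitely often. Suppose $G_x(E)>0$. Then for each $m\ge0$ there is an infinite set $I\supseteq[m]$ such that $G_{x'}(E)>0$ for every $x'$ that agrees with $x$ outside $I$.
\end{lemma}

\begin{proof}
Let $c=G_x(E)$ and $\gamma=\eta(m,c/3)$. Choose a positive nonincreasing sequence
\[
\alpha_k\le\min\big\{c/3,\ \tfrac12\,\eta(m+k,\gamma2^{-k-1})\big\},\qquad k\ge1 .
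\]
Since $E=\bigcap_s\bigcup_{n\ge s}\{u_n\in W\}$, there are $s_k\ge k$ and $m\le T_1<T_2<\cdots$ such that
\[
F_k=\{u_n\in W\text{ for some }s_k\le n\le T_k\}
\qquad\text{satisfies}\qquad G_x(F_k\triangle E)\le\alpha_k .
\]
Let $I=[m]\cup\{T_k+1:k\ge1\}$, and let $x'$ agree with $x$ outside $I$.

The streams differ in at most $m$ of the first $T_1$ positions, and $G_x(F_1)>c/3$. Hence $G_{x'}(F_1)>\gamma$ by Fact~\ref{fact:group}. They differ in at most $m+k$ of the first $T_{k+1}$ positions, and $G_x(F_k\setminus F_{k+1})\le2\alpha_k$. Hence $G_{x'}(F_k\setminus F_{k+1})\le\gamma2^{-k-1}$. It follows that $G_{x'}(\bigcap_kF_k)>\gamma/2$. Finally, $\bigcap_kF_k\subseteq E$ because $s_k\to\infty$.
\end{proof}

A sequence of strings \emph{settles in} $K$ if all but finitely many of its terms lie in $K$ and no string occurs in it infinitely often.

\begin{corollary}\label{cor:robust}
Let $G$ be a weakly private generator for $\cL$. If $G$ is set-based, then it is robust. If $G$ is element-based, then on every $K$-stream with $K\in\cL$, its transcript almost surely settles in $K$.
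\end{corollary}

\begin{proof}
Fix $K\in\cL$. In the first case let $W=\{U:U\not\subseteq K\}$. In the second let $W=(\cX\setminus K)\cup\{a\}$, where $a$ ranges over the countably many strings of $K$. The corresponding event $E$ is null on every enumeration of $K$. It suffices to show that it is null on every $K$-stream $x$.

Suppose $G_x(E)>0$. Choose $m$ so that $x_{m+1},x_{m+2},\dots$ are distinct strings of $K$, and take $I$ from Lemma~\ref{lem:edits}. The strings of $K$ that $x$ does not use outside $I$ form an infinite set, since they include $x_t$ for all $t\in I\setminus[m]$. Write them, once each, in the positions of $I$. This gives an enumeration $x'$ of $K$ with $G_{x'}(E)>0$, a contradiction.
\end{proof}

\begin{remark}[Repeated Strings]\label{rem:repeats}
The definition of an enumeration in~\cite{MVYZ26} permits repetitions, but the analysis there counts the examples as distinct. Some such restriction is needed. Suppose $L_1\cap L_2=\{z\}$. On the stream $z,z,\dots$, for some $i\in\{1,2\}$, an element-based generator has positive probability of infinitely many outputs outside $L_i\setminus\{z\}$. If it is private, Lemma~\ref{lem:edits} transfers this failure to a listing of all of $L_i$ with repetitions.
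\end{remark}

\subsection{Ladders of Generators}

Fix a robust set-based generator $G$ for $\cL$. Let $\Fail_K$ be the event that $u_n\not\subseteq K$ infinitely often.

\paragraph{Densities.} Let $\lambda_n(\cdot\mid u_{1:n-1})$ be a convex combination, with fixed positive coefficients, of the countably many kernels $G_n(\cdot\mid\sigma,u_{1:n-1})$ with $\sigma\in\cX^n$. These kernels define a law $\lambda$ on transcripts that does not depend on the stream. We write $\E$ for expectation under $\lambda$, and $\E_{n-1}$ for integration of $u_n$ against $\lambda_n$.

\emph{Weights} are measurable functions $r_n(x_{1:n};u_{1:n})\ge0$ with $\E_{n-1}r_n=1$. They define the generator that draws $u_n$ from $r_n\lambda_n$, whose first $n$ outputs have density $r_1\cdots r_n$ with respect to $\lambda$. By the Radon--Nikodym theorem for kernels, $G$ is of this form. Let $f_n^x$ be its density on the stream $x$. A $\lambda$-null event of finite horizon is null for every generator given by weights. There are only countably many input prefixes, so we ignore such events.

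\begin{definition}[Ladder]
A ladder consists of generators $G^j$ given by weights $r^j_n$, with densities $g^j_n$, alarm times $\rho_j\in\{1,2,\dots,\infty\}$, and constants $B_j\ge1$, for $j\ge0$. Writing $\bar B_j=B_0\cdots B_{j-1}$ and $\bar B_0=1$, we require the following on every stream $x$.
\begin{enumerate}[label=(L\arabic*),itemsep=0pt]
\item Neither $r_n^j$ nor $\rho_j$ depends on $x_{1:j}$. Whether $\rho_j\le n$ is determined by $x_{1:n}$ and $u_{1:n-1}$, and on each such history this holds for only finitely many $j$.
\item $g^j_n\le B_j\,g^{j+1}_n$ whenever $n<\rho_j$.
\item $G^j_x(\rho_j<\infty)\le2^{-j}/\bar B_j$.
\item If $x$ is a $K$-stream with $K\in\cL$, then $G^j_x(\Fail_K\cap\{\rho_j=\infty\})=0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ladder}
Given a ladder, there are a robust generator $H$ for $\cL$ and finite constants $R_j\ge1$ such that $H_x\le R_jH_{x'}$ whenever $x\sim_jx'$.
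\end{lemma}

\begin{proof}
Let $H^j$ be the generator that, in round $n$, uses the weight $r_n^J$ of rung
\[
J=J^j_n=\max\big(\{j\}\cup\{i+1:i\ge j,\ \rho_i\le n\}\big).
\]
By (L1), this rung is finite and is known before $u_n$ is drawn, and $H^j$ ignores $x_{1:j}$. Let $h^j_n$ be its density, and put $\tau_j=\min_{i\ge j}\rho_i$. The generator $H$ draws $j\ge0$ with probability $2^{-j-1}$ and runs $H^j$.

\paragraph{Privacy analysis.} For $n<\tau_j$, we have $h^j_n=g^j_n$ and $h^{j+1}_n=g^{j+1}_n$, so (L2) gives $h^j_n\le B_jh^{j+1}_n$. For $n\ge\tau_j$, we have $J^j_n=J^{j+1}_n$. Both densities are then multiplied by the same weight, and the inequality persists. By iterating and applying Fact~\ref{fact:ext},
\begin{equation}\label{eq:dom}
H^i_x\le\bar B_j\,H^j_x\qquad\text{for all }i\le j .
\end{equation}
Let $x\sim_jx'$. For $i\ge j$, we have $H^i_x=H^i_{x'}$. For $i<j$, we have $H^i_x\le\bar B_jH^j_{x'}\le2^{j+1}\bar B_jH_{x'}$. Averaging over $i$ gives the claim with $R_j=1+2^{j+1}\bar B_j$.

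\paragraph{Utility analysis.} Let $x$ be a $K$-stream, and fix $j\le\ell$. The generators $H^\ell$ and $G^\ell$ use the same weights before round $\tau_\ell$, so their laws agree on $\{\tau_\ell=\infty\}$. By (L4) and \eqref{eq:dom}, $H^j_x(\Fail_K\cap\{\tau_\ell=\infty\})=0$.

If $\tau_\ell<\infty$, then an index $i\ge\ell$ attaining the minimum has $\rho_i=\tau_i<\infty$. The event $\{\rho_i=\tau_i=n\}$ has horizon $n-1$, and $h^i_{n-1}=g^i_{n-1}$ on it. Thus, by \eqref{eq:dom} and (L3),
\[
H^j_x(\Fail_K)\le\sum_{i\ge\ell}\bar B_i\,H^i_x(\rho_i=\tau_i<\infty)
\le\sum_{i\ge\ell}\bar B_i\,G^i_x(\rho_i<\infty)\le2^{1-\ell}.
\]
Letting $\ell\to\infty$ shows that every $H^j$ is robust. Hence so is $H$.
\end{proof}

\subsection{Constructing Ladders}

Both constructions use one operation. Let $s_n(x_{1:n};u_{1:n})\ge0$ be integrable, with $s_0=1$, and suppose $s_{n-1}=0$ implies $s_n=0$. Define
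\[
r_n=\frac{s_n}{\E_{n-1}s_n},\qquad Z_n=\frac{\E_{n-1}s_n}{s_{n-1}},\qquad\Pi_n=Z_1\cdots Z_n,
\]
where a fraction with denominator zero is read as $1$. The generator with weights $r_n$ is the \emph{normalization} of $s$. By induction on $n$, its density $g_n$ satisfies
\begin{equation}\label{eq:norm}
s_n=\Pi_n\,g_n .
\end{equation}
Since $\Pi_n$ does not depend on $u_n$, it can be used to define an alarm.

\begin{lemma}\label{lem:leak}
If the robust generator $G$ has finite leakage, then there is a ladder.
\end{lemma}

\begin{proof}
Let $s^j_n=\sup_{x'\sim_jx}f^{x'}_n$, a supremum over countably many streams. For finitely many of them, partition the histories according to which density is largest. Definition~\ref{def:leakage} then bounds the integral of their maximum by $M_j$. By monotone convergence, $\E s^j_n\le M_j$.

Let $G^j$ be the normalization of $s^j$. Each $f^{x'}$ is a martingale under $\lambda$, so $Z^j_n\ge1$. Hence $\Pi^j_n$ is nondecreasing in $n$, and $g^j_n\le s^j_n\le s^{j+1}_n$. Define recursively
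\[
B_j=\exp\big(2^j\bar B_jM_{j+1}\big),\qquad\rho_j=\min\{n:\Pi^{j+1}_n>B_j\}.
\]

For (L1), note that $s^j$ and $s^{j+1}$ do not depend on $x_{1:j}$. Moreover, $\Pi^{j+1}_n$ takes the same finite value for all $j\ge n$, while $B_j\to\infty$. Property (L2) follows from $g^j_n\le s^{j+1}_n=\Pi^{j+1}_ng^{j+1}_n$.

For (L3), use $\log Z\le Z-1$. The expectation of $\sup_n\log\Pi^{j+1}_n$ under $G^j_x$ is then at most
\[
\sum_{n\ge1}\E\big[g^j_{n-1}(Z^{j+1}_n-1)\big]
\le\sum_{n\ge1}\E\big[s^{j+1}_{n-1}(Z^{j+1}_n-1)\big]
=\sum_{n\ge1}\big(\E s^{j+1}_n-\E s^{j+1}_{n-1}\big)\le M_{j+1}.
\]
Markov's inequality gives $G^j_x(\rho_j<\infty)\le M_{j+1}/\log B_j=2^{-j}/\bar B_j$.

For (L4), let $x$ be a $K$-stream. Every $x'\sim_jx$ is also a $K$-stream. Let $\theta$ be a convex combination, with positive coefficients, of their laws $G_{x'}$. Then $\theta(\Fail_K)=0$. Let $\nu$ be the measure with density $\sup_{x'\sim_jx}dG_{x'}/d\theta$ with respect to $\theta$. The partition argument above shows that $\nu$ has mass at most $M_j$. Since $\nu\ge G_{x'}$ for each $x'\sim_jx$, it also shows that
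\[
\nu(A)\ge\E[s^j_n\one_A]\ge G^j_x(A)\qquad\text{for every event $A$ of horizon $n$}.
\]
By Fact~\ref{fact:ext}, $G^j_x(\Fail_K)\le\nu(\Fail_K)=0$.
\end{proof}

\begin{lemma}\label{lem:weak}
If the robust generator $G$ is weakly private, then there is a ladder.
\end{lemma}

\begin{proof}
Fix a string $z\in\cX$, and let $x[j]$ be $x$ with its first $j$ entries replaced by $z$. Define recursively
\[
\gamma_i=2^{-i-2}/\bar B_i,\qquad\kappa_i=1/\eta(i+1,\gamma_i)\ge1,\qquad B_i=2\kappa_i .
\]
Let $V_i$ be the first $n$ with $f^{x[i]}_n>\kappa_if^{x[i+1]}_n$. Then $G_{x[i+1]}(V_i=n)\le G_{x[i]}(V_i=n)/\kappa_i$, and summing over $n$ gives $G_{x[i+1]}(V_i<\infty)\le1/\kappa_i$. By Fact~\ref{fact:group}, $G_{x[j]}(V_i<\infty)\le\gamma_i$ for all $j\le i$. Set
\[
s^j_n=f^{x[j]}_n\cdot\one[V_i>n\text{ for all }i\ge j].
\]
The definition of $V_j$ and a union bound give
\begin{equation}\label{eq:killed}
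s^j_n\le\kappa_js^{j+1}_n
\qquad\text{and}\qquad
\E s^j_n\ge1-\sum_{i\ge j}\gamma_i\ge1-2^{-j-1}/\bar B_j .
\end{equation}
Let $G^j$ be the normalization of $s^j$. This time $Z^j_n\le1$, so $\Pi^j_n$ is nonincreasing in $n$, and $s^j_n\le g^j_n$. Let $\rho_j=\min\{n:\Pi^j_n<1/2\}$.

For (L1), note that $s^j$ does not depend on $x_{1:j}$. If $j\ge n$, all the streams $x[i]$ with $i\ge j$ share their first $n$ entries. Then $s^j_t=f^{x[j]}_t$ for $t\le n$, so $\Pi^j_n=1$ and $\rho_j>n$.

For (L2), if $n<\rho_j$, then \eqref{eq:norm} and \eqref{eq:killed} give $g^j_n\le2s^j_n\le2\kappa_js^{j+1}_n\le B_jg^{j+1}_n$.

For (L3), we have $\E s^j_n=\E[g^j_n\Pi^j_n]\le1-\frac12G^j_x(\rho_j\le n)$. Compare this with \eqref{eq:killed} and let $n\to\infty$.

For (L4), every event $A$ of horizon $n$ satisfies
\[
G^j_x(A\cap\{\rho_j=\infty\})\le G^j_x(A\cap\{\rho_j>n\})\le2\,\E[s^j_n\one_A]\le2\,G_{x[j]}(A).
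\]
By Fact~\ref{fact:ext}, the inequality between the outer terms extends to $A=\Fail_K$. If $x$ is a $K$-stream, then so is $x[j]$, and the right side is zero.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (c) implies (a), and (a) implies (d). An $\eps$-DP generator is robust by Corollary~\ref{cor:robust}. It has finite leakage because $\sum_iG_{x^i}(E_i)\le e^{j\eps}\sum_iG_{x^1}(E_i)\le e^{j\eps}$ in Definition~\ref{def:leakage}. So (a) implies (b).

It remains to derive (c) from each of (b) and (d). Under (b), Lemma~\ref{lem:leak} gives a ladder. Under (d), Corollary~\ref{cor:robust} and Lemma~\ref{lem:weak} give one. Take $H$ and $(R_j)$ from Lemma~\ref{lem:ladder}, and run the following algorithm.
\begin{enumerate}[itemsep=0pt]
\item Split $\N$ into consecutive finite batches $I_1,I_2,\dots$ with $S_j:=\sum_{t\in I_j}\eps_t\ge R_j$. This is possible because $\sum_t\eps_t=\infty$.
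\item Independently for each $j$, pick a secret position $t_j\in I_j$, where $t$ has probability $q_t=\eps_t/S_j$.
\item At the end of batch $j$, pass $x_{t_j}$ to $H$. In each round, repeat the latest output of $H$, or output $\cX$ if there is none yet.
\end{enumerate}

\paragraph{Privacy analysis.} Let $x,x'$ differ only in position $t\in I_j$, and condition on all $t_i$ with $i\ne j$. Let $P_s$ and $P'_s$ be the laws of the transcript on $x$ and $x'$ given $t_j=s$. Then $P_s=P'_s$ for $s\ne t$. Also $P_t\le R_jP'_s$ for every $s\in I_j$, because the two inputs to $H$ differ at most in position $j$. Therefore
\[
\sum_{s\in I_j}q_sP_s\le(1+q_tR_j)\sum_{s\in I_j}q_sP'_s\le e^{\eps_t}\sum_{s\in I_j}q_sP'_s .
\]
Averaging over the other positions $t_i$ shows that the algorithm has budgets $(\eps_t)$.

\paragraph{Utility analysis.} Every infinite subsequence of a $K$-stream is a $K$-stream. Since $H$ is robust and the batches are finite, the algorithm is robust. This proves (c).

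\paragraph{Summable budgets.} Suppose $G$ has budgets with $S=\sum_t\eps_t<\infty$. Changing one position at a time and applying Fact~\ref{fact:ext} gives $G_{x^0}\le e^SG_x$ for any two streams $x^0,x$. Fix $x^0$. Every event that is null under some $G_x$ is null under $G_{x^0}$. Hence running $G$ on $x^0$, whatever the true input, generates from $\cL$.
\end{proof}

\section{Conclusion}

Private set-based generation in the limit is equivalent to robust generation with finite leakage. This one class serves pure, concentrated, and R\'enyi DP, and every sequence of budgets with infinite sum. It contains all countable collections and many uncountable ones, and it excludes some collections that need only two examples without privacy. Two questions remain. Can private element-based generation succeed on a collection outside this class? And for which families beyond brackets can condition (b), which quantifies over generators, be replaced by a direct test on the languages?

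\appendix
\section{Deferred Proofs}

A weakly private set-based generator yields a weakly private element-based one. It therefore suffices to prove the lower bounds for element-based generators.

\subsection{Proof of Theorem~\ref{thm:centered} (Private Generation Barrier)}

Let $p$ be a non-principal ultrafilter on $\cX$. Every bounded function $\phi$ on $\cX$ has a limit $\lim_{a\to p}\phi(a)$. If this limit exceeds $c$, then every set in $p$ contains infinitely many $a$ with $\phi(a)>c$.

\begin{lemma}[Limit Transcripts]\label{lem:limit}
Let $G$ be a weakly private element-based generator for $\cL$, and let $p$ be a non-principal ultrafilter on $\cX$. There are laws $Q_\sigma$ on transcripts, indexed by the finite sequences $\sigma$ of strings, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $Q_\sigma$ agrees with $G_x$ on events of horizon $|\sigma|$, for every stream $x$ extending $\sigma$.
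\item $Q_\sigma(E)=\lim_{a\to p}Q_{\sigma a}(E)$ for every event $E$.
\item For every $K\in\cL\cap p$, the transcript settles in $K$ almost surely under $Q_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=|\sigma|$. For an event $A$ of horizon $n\ge m$, set
\[
Q_\sigma(A)=\lim_{a_{m+1}\to p}\cdots\lim_{a_n\to p}G_{\sigma a_{m+1}\cdots a_n}(A).
\]
This is finitely additive and does not depend on the choice of $n$. Any two inputs of length $n$ differ in at most $n$ positions. So by Fact~\ref{fact:group}, for each $\gamma>0$, one finite subset of $\cX^n$ contains $u_{1:n}$ with probability at least $1-\gamma$ on every input. Hence $Q_\sigma$ is countably additive on each $\cX^n$. By Kolmogorov's extension theorem, it defines a law on transcripts, which satisfies (i).

Property (ii) holds by definition for events of finite horizon. Fix $\delta>0$, and let $G$ be $(\eps,\delta)$-DP. Taking limits gives $Q_{\sigma a}(A)\le e^\eps Q_{\sigma a'}(A)+\delta$ for all $a,a'$ and all $A$ of finite horizon. Letting $a'\to p$ and using Fact~\ref{fact:ext}, we get $Q_{\sigma a}(E)\le e^\eps Q_\sigma(E)+\delta$ for all events $E$. Given $E$, choose $A$ of finite horizon with $Q_\sigma(E\triangle A)\le\delta e^{-\eps}$. Then $Q_{\sigma a}(E\triangle A)\le2\delta$ for all $a$. The two sides of (ii) thus differ by at most $3\delta$, and $\delta$ was arbitrary.

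Suppose (iii) fails. Then for some $z\in K$ and $c>0$, with $Q_\sigma$-probability greater than $c$, infinitely many outputs lie in $W=(\cX\setminus K)\cup\{z\}$. For $T_1<T_2<\cdots$, let $A_k$ be the event that, for each $i\le k$, at least $i$ of the first $T_i$ outputs lie in $W$. If the $T_i$ grow fast enough, then $A=\bigcap_kA_k$ has $Q_\sigma(A)>c$.

Since $K\in p$, property (ii) lets us extend $\sigma$ forever by new strings of $K$, keeping $Q_\tau(A)>c$ for each successive extension $\tau$. The result is a $K$-stream $x$. By (i), $G_x(A_k)>c$ for all $k$, so $G_x(A)\ge c$. This contradicts Corollary~\ref{cor:robust}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centered}]
A centered subcollection, together with the cofinite sets, has the finite intersection property. It is therefore contained in a non-principal ultrafilter $p$. Draw $w$ from $Q_\emptyset$, and output $\{w_t:t\ge n\}$ in round $n$. By Lemma~\ref{lem:limit}(iii), for each $K$ in the subcollection, these sets are almost surely infinite and eventually contained in $K$.
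\end{proof}

\subsection{Proof of Theorem~\ref{thm:brackets} (Private Generation from Brackets)}

\begin{proof}
We treat the two directions separately.

\paragraph{Necessity.} Suppose $D=\bigcap_{i\in F}D_i$ is infinite. Take a non-principal ultrafilter $p$ containing $D$, draw $w$ from $Q_\emptyset$, and let $Y=\{w_1,w_2,\dots\}$. Fix $i\in F$. Since $D_i\in\cL\cap p$, the set $Y$ is almost surely infinite. We claim that $R=Y\setminus C_i$ is almost surely finite.

For $P\in p$, the language $C_i\cup(P\cap D)$ belongs to $\cL\cap p$, so $R\setminus P$ is almost surely finite. Every set or its complement belongs to $p$. Hence, for each fixed $P\subseteq\cX$, almost surely one of $R\cap P$ and $R\setminus P$ is finite. By Fubini's theorem, this remains true when $P$ is chosen by independent fair coins. Such a $P$ splits any fixed infinite set into two infinite parts with probability one, which proves the claim.

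Thus, almost surely, all but finitely many strings of $Y$ lie in $\bigcap_{i\in F}C_i$. This intersection is therefore infinite.

\paragraph{Sufficiency.} We adapt the rule of~\cite{KMSV26}. Let $P_j(a)=\{i\le j:a\in D_i\}$ be the \emph{pattern} of the string $a$. For $P\subseteq[j]$, let $U_j(P)=\bigcap_{i\in P\cap[k]}C_i$, where $k\in\{0,\dots,j\}$ is the largest value for which this set is infinite. The empty intersection is $\cX$.

Fix $K\in[C_\ell,D_\ell]$. Let $N$ be the union of those sets $\bigcap_{i\in F}D_i$, with $F\subseteq[\ell]$, that are finite. Then $N$ is finite, and
\begin{equation}\label{eq:pattern}
U_j(P_j(a))\subseteq K\qquad\text{for all }j\ge\ell\text{ and }a\in K\setminus N .
\end{equation}
Indeed, $F=P_j(a)\cap[\ell]$ contains $\ell$. The set $\bigcap_{i\in F}D_i$ contains $a\notin N$, so it is infinite. By \eqref{eq:bracket}, we have $k\ge\ell$, and so $U_j(P_j(a))\subseteq C_\ell\subseteq K$.

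Split the stream into consecutive batches of sizes $m_1,m_2,\dots$, chosen below. Each example $a$ in batch $j$ reports a subset of $[j]$ by randomized response: $P_j(a)$ has weight $e^\eps$, and every other subset has weight $1$. This is $\eps$-locally private. The generator outputs $\cX$ until the first batch ends. From the end of batch $j$ until the next batch ends, it outputs $U_j(\widehat P_j)$, where $\widehat P_j$ is a most frequent report in batch $j$.

A pattern with true frequency $\phi$ in the batch has expected reported frequency $(1+(e^\eps-1)\phi)/(e^\eps+2^j-1)$. Some pattern has $\phi\ge2^{-j}$. By Hoeffding's inequality and a union bound, there is $m_j\ge j2^{j+1}$, depending only on $j$ and $\eps$, such that $\widehat P_j$ has true frequency at least $2^{-j-1}$ with probability at least $1-2^{-j}$. In that event, $\widehat P_j$ is the pattern of at least $j$ examples. On an enumeration of $K$, for $j>\max\{\ell,|N|\}$, one of these lies in $K\setminus N$, and \eqref{eq:pattern} shows that the output is correct.

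The error probabilities $2^{-j}$ are summable, and neither they nor the threshold on $j$ depend on the enumeration. So the generator succeeds almost surely and is non-uniform.
\end{proof}

\begin{remark}[Finite Leakage Without Robustness]\label{rem:robust}
Let $A_0,A_1$ be disjoint languages, with $a_0\in A_0$ and $a_1\in A_1$. The collection $[A_0,\cX\setminus\{a_1\}]\cup[A_1,\cX\setminus\{a_0\}]$ violates \eqref{eq:bracket}, so it has no private generator. It does have a generator with leakage $M_j\le2j+1$: output $\cX$ until some $a_c$ first appears, and output $A_c$ from then on.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:separations} (Separations)}

\begin{proof}[Proof of (i)]
Output the rationals strictly between the last two examples, or $\Q$ if there are none. This generator is robust, and on enumerations it is correct from round two. For $(0,\delta)$-DP with $\delta\le1$, apply the rule once, to a uniformly random pair among the first $\lceil2/\delta\rceil$ positions. Output $\Q$ until these have arrived, and the resulting set afterwards. Each position is used with probability at most $\delta$.

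Now suppose $G$ is a weakly private element-based generator for the rays. We maintain a finite sequence $\sigma$ of distinct rationals and a bounded open interval $J$ whose closure lies strictly to the left of all of them. Initially $\sigma$ is empty and $J=(0,1)$.

In each stage, pick $a\in J$ and an ultrafilter $p$ containing $\Q\cap(a-r,a)$ for every $r>0$. It is non-principal and contains the language $\Q\cap(-\infty,a)$. By Lemma~\ref{lem:limit}(iii), there is $n>|\sigma|$ with $Q_\sigma(u_n<a)>1/2$. Choose $r>0$ so small that $[a-3r,a]\subseteq J$ and
\[
Q_\sigma(u_n<a-3r)>1/2 .
\]
By Lemma~\ref{lem:limit}(ii), we can extend $\sigma$ to length $n$ by distinct rationals in $(a-r,a)$ while preserving this inequality. By Lemma~\ref{lem:limit}(i), $G_x(u_n<a-3r)>1/2$ for every $x$ extending the new $\sigma$. Replace $J$ by $(a-3r,a-2r)$.

The closures of the intervals $J$ are nested, so they share a point $a^\star$. The stream $x$ that we built is a $K$-stream for $K=\Q\cap(a^\star,\infty)$. In each stage $a^\star\ge a-3r$, so $G_x(u_n\notin K)>1/2$ for infinitely many $n$. Hence, with probability at least $1/2$, infinitely many outputs lie outside $K$. This contradicts Corollary~\ref{cor:robust}.
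\end{proof}

\begin{proof}[Proof of (ii)]
Let $\cX$ be the disjoint union of two infinite sets $A_0,A_1$ and of blocks $Y_v$ of size $|v|+1$, one for each finite binary word $v$. Write $\preceq$ for the prefix order. The languages are
\[
K_{b,c}=A_c\cup\bigcup_{v:\,vc\preceq b}Y_v,\qquad b\in\{0,1\}^{\N},\ c\in\{0,1\}.
\]

Consider the generator that keeps a bit $d$, initially $0$, and outputs $A_d$ after the following update. If $x_n\in A_e$, it sets $d=e$. If $x_{n-1}$ and $x_n$ lie, in either order, in blocks $Y_v$ and $Y_{v'}$ with $ve\preceq v'$, it also sets $d=e$. Otherwise it keeps $d$. On a $K_{b,c}$-stream, every sufficiently late update sets $d=c$. Updates occur infinitely often because the blocks are finite. So the generator is robust. Its transcript is determined by its first $j+1$ outputs and by $x_{j+1},x_{j+2},\dots$, so it has leakage $M_j\le2^{j+1}$. Theorem~\ref{thm:main} gives an $\eps$-DP generator for every $\eps>0$.

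Next, let $G$ be any element-based generator. For each $v$, the two sets
\[
N_c(v)=A_c\cup\bigcup\{Y_{v'}:v'c\preceq v\text{ or }vc\preceq v'\},\qquad c\in\{0,1\},
\]
are disjoint. So there is a bit $c(v)$ such that, after reading $Y_v$ in a fixed order, $G$ outputs a string of $N_{c(v)}(v)$ with probability at most $1/2$. Define $b$ by following each prefix $v$ with $c(v)$, and let $c$ be a bit that occurs infinitely often in $b$. For each of the infinitely many $v$ with $vc\preceq b$, the listing of $Y_v$ begins an enumeration of $K_{b,c}$, and $K_{b,c}\setminus Y_v\subseteq N_c(v)$. On that enumeration, $G$ errs in round $|v|+1$ with probability at least $1/2$. Hence $G$ is not non-uniform. The same follows for set-based generators, by selecting an unseen string from each output.
\end{proof}

\subsection{Element-Based Generation}

\begin{proposition}\label{prop:element}
Suppose $\cL$ has a robust set-based generator $G'$, not necessarily private. If $\cL$ has a weakly private element-based generator $G$, then it satisfies (a)--(d). Such a $G'$ exists whenever $\cL$ is non-uniformly generatable in the sense of~\cite{LRT25}.
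\end{proposition}

\begin{proof}
Run $G$, and pass each string to $G'$ the first time $G$ outputs it. In each round, repeat the latest output of $G'$. This is a post-processing of $G$, so it is weakly private. On an enumeration of $K$, the input to $G'$ is almost surely a $K$-stream by Corollary~\ref{cor:robust}, and it is independent of the coins of $G'$. This proves (d).

By the characterization of deterministic non-uniform generation in~\cite{LRT25}, a collection as in the last sentence of the proposition is an increasing union of collections $\cL_j$ of finite closure dimension $d_j$. This means that every intersection of languages of $\cL_j$ with more than $d_j$ strings is infinite. In round $n$, let $S=\{x_t:n/2<t\le n\}$, and take the largest $j\le n$ with $d_j<|S|$. Output the intersection of the languages of $\cL_j$ that contain $S$, or $\cX$ if there is no such $j$ or no such language. This set is infinite. On a $K$-stream, we have $|S|\to\infty$, and hence $j\to\infty$. So eventually $S\subseteq K$ and $K\in\cL_j$, and the output is contained in $K$.
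\end{proof}

\end{document}
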